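# Globally Optimal Sequential Subspace Methods on Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by graph-based learning with few labels, we study the Sequential Subspace Method (SSM) for quadratic minimization over matrices with $k$ orthonormal columns. Its existing analyses give global optimality only under additional conditions on the data. We first show that SSM can stall at a saddle point. We then prove that adding two blocks to its subspace per iteration makes it converge to the *global* minimum, on every instance and from every starting point. The error after $t$ iterations is $O(e^{-3\sqrt t})$, independently of the dimension, the linear term, and all spectral gaps. For each fixed $k\ge2$ this is optimal up to the constant in the exponent: every deterministic method based on matrix products and shifted linear solves needs $\Omega(\log^2(1/\varepsilon))$ of them to reach accuracy $\varepsilon$. For a variant that uses products alone, we determine the worst-case error exactly.

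**Keywords:** Stiefel manifold, subspace methods, global optimization, oracle complexity, semi-supervised learning

## 1 Introduction

Graph-based semi-supervised learning extends a few known labels to all vertices of a similarity graph. The harmonic extension of Zhu et al. (2003) becomes nearly constant when labels are scarce. Holtz et al. (2023) avoid this by constraining the first two moments of the embedding, which leads to the problem
$$
F_*=\min_{X\in \mathrm{St}(n,k)}\Big\{F(X)=\langle X,LXC\rangle-2\langle X,BC^{1/2}\rangle\Big\}. \tag{1}
$$
Here $L$ is a projected Laplacian with eigenvalues $d_1\le\dots\le d_n$, the matrix $B$ carries the labels, and $C\succ0$. The case $k=1$ is the trust-region subproblem on the sphere. The case $C=I$ is the unbalanced Procrustes problem.

To solve (1), Holtz et al. extend the SSM of Hager (2001) and Hager and Park (2005). Their main theorem asserts that limits of SSM are local minimizers and that, when $C=I$, the eigenvalues of the limiting multiplier are at most $d_k$. They obtain global optimality under a non-degeneracy condition, and they list convergence to global solutions with rates as future work.

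Chen et al. (2024, revised 2026) prove convergence to critical points that obey the corresponding multiplier bound for general $C$. These points are global minimizers if $d_1=d_k$, or if the component of $B$ along the lowest eigenvectors dominates $d_k-d_1$. Tang et al. (2026) similarly show that a semidefinite relaxation is exact when the linear term dominates. When $k$ is part of the input, (1) is NP-hard (Shu, 2026).

Rates are better understood for Krylov methods. For $k=1$, Carmon and Duchi (2018) prove linear and $t^{-2}$ rates, with lower bounds that match up to numerical factors. For $k>1$ and $C=I$, Feng and Wu (2024) analyze a block Lanczos method, with rates that depend on the conditioning of the shifted systems at the optimal multiplier. Rational and extended Krylov spaces have been applied to vector subproblems by Bellavia et al. (2023) and Al Daas and Gould (2025). For $k>1$ we know of no earlier rate of convergence of a subspace method to $F_*$ that is uniform over instances, and of no lower bound that allows linear solves.

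### 1.1 Contribution

We keep the two primitives of the algorithm analyzed by Holtz et al.: the $k$ lowest eigenvectors of $L$ are available, and the small projected problems are solved globally. Let $\ell>0$ be an upper bound on $d_n-d_k$. Our results are as follows.

1. For unmodified SSM and every $C$, the $j$-th multiplier eigenvalue at a limit point is at most $d_j$, for each $j$. A limit point can nevertheless be a strict saddle.
2. An augmented SSM satisfies $F(X_t)-F_*\le243\,\ell\operatorname{tr}(C)\,e^{-3\sqrt t}$ with no condition on $L$, $B$ or the starting point (Theorem 6). This is the main result. Global convergence, without this rate, is also possible with subspaces of fixed dimension $5k$.
3. With products only, the worst-case error is exactly $\ell\operatorname{tr}(C)\tan^2\frac{\pi}{4t+2}$. No deterministic method gains more than one iteration over this (Theorem 9).
4. For every $k\ge2$, a deterministic method using $T$ adaptively chosen products and solves has worst-case error at least $e^{-O(\sqrt T)}$ (Theorem 12).

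Section 2 fixes notation. Section 3 treats unmodified SSM, and Section 4 the augmented method. Section 5 addresses complexity, and Section 6 concludes. Two constructions used in the lower bound are proved in the appendix.

## 2 Preliminaries and notations

Let $n>k$ and $\mathrm{St}(n,k)=\{X\in\mathbb R^{n\times k}:X^\top X=I\}$. We write $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, and $\|\cdot\|$ denotes the Euclidean or operator norm. The span of a list of matrices is the span of their columns. A matrix *lies in* a subspace if its columns do.

Throughout, $L$ is any symmetric matrix, $B\in\mathbb R^{n\times k}$ is arbitrary, and $C\succ0$. In the graph application the ambient space is $\mathbf 1^\perp$. The columns of $U=[u_1,\dots,u_k]$ are orthonormal eigenvectors for $d_1,\dots,d_k$.

Put $g(X)=LXC-BC^{1/2}$. A feasible $X$ is *critical* if $g(X)=X\Lambda$ for a symmetric $\Lambda$. We then denote the eigenvalues of $C^{-1/2}\Lambda C^{-1/2}$ by $\gamma_1\le\dots\le\gamma_k$. If $X$ is critical and $X+\Delta$ is feasible, the relation $X^\top\Delta+\Delta^\top X=-\Delta^\top\Delta$ gives
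$$
F(X+\Delta)-F(X)=\langle\Delta,L\Delta C\rangle-\langle\Delta,\Delta\Lambda\rangle. \tag{2}
$$

### 2.1 Splitting the objective

Let $D$ be the restriction of $L-d_kI$ to $\operatorname{span}(U)^\perp$, so that $0\preceq D\preceq\ell I$. Let $B_\perp=(I-UU^\top)B$. Write $XC^{1/2}=UY+W$ with $Y\in\mathbb R^{k\times k}$ and $U^\top W=0$. Then $X$ is feasible exactly when $Y^\top Y+W^\top W=C$, and in that case
$$
F(X)=d_k\operatorname{tr}C+f_-(Y)+f_+(W),
$$
where
$$
f_-(Y)=\langle Y,(U^\top LU-d_kI)Y\rangle-2\langle Y,U^\top B\rangle,\qquad
f_+(W)=\langle W,DW\rangle-2\langle W,B_\perp\rangle .
$$
The function $f_-$ is concave and $f_+$ is convex. This splitting is also used by Chen et al. (2024, Theorem 2). We fix a global minimizer, call its components $(Y_*,W_*)$, and set $G=W_*^\top W_*\preceq C$.

## 3 Limit Points of the Sequential Subspace Method

In this section we examine what SSM guarantees without modification. Its iterate $X_t$ minimizes $F$ over the feasible matrices lying in
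$$
\operatorname{span}\big(X_{t-1},\,Z_{t-1},\,U,\,g(X_{t-1})\big). \tag{3}
$$
Here $Z_{t-1}$ is the Newton (SQP) direction for the first-order conditions, which vanishes at a critical point. Our convergence results hold for any choice of $Z_{t-1}$.

**Proposition 1 (Eigenvalues of the multiplier).** *Suppose that each $X_t$ minimizes $F$ over the feasible matrices in a subspace containing (3). Then every limit point $X$ is critical, and $\gamma_j\le d_j$ for $j=1,\dots,k$.*

*Proof.* The values $F(X_t)$ decrease to $F(X)$. Let $X_{t_i}\to X$, and let $X'=XR_1+UR_2+g(X)R_3$ be feasible. The polar factor of $X_{t_i}R_1+UR_2+g(X_{t_i})R_3$ is admissible at step $t_i+1$ and tends to $X'$. Hence $F(X')\ge F(X)$. Thus $X$ is optimal within $S=\operatorname{span}(X,U,g(X))$. The Riemannian gradient at $X$ lies in $S$, so it vanishes.

For a unit vector $w\in S$, the reflected matrix $(I-2ww^\top)X$ is feasible and lies in $S$. By (2),
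$$
a^\top\Lambda a\le(w^\top Lw)\,a^\top Ca\qquad\text{for }a=X^\top w. \tag{4}
$$
If $X^\top$ is injective on $\operatorname{span}(u_1,\dots,u_j)$, then (4) gives $a^\top\Lambda a\le d_j\,a^\top Ca$ on a $j$-dimensional subspace. The Courant–Fischer theorem yields $\gamma_j\le d_j$.

Otherwise that span contains a unit vector $w$ with $X^\top w=0$. For any $a$, apply (4) to the normalization of $w+\tau Xa$, divide by $\tau^2$, and let $\tau\to0$. This gives $\Lambda\preceq d_jC$, so again $\gamma_j\le d_j$. $\square$

All $k$ bounds are attained when $B=0$, $C=I$ and $X=U$. They do not imply local optimality.

**Proposition 2 (SSM can stall at a saddle).** *Let $C=I_2$, $L=\operatorname{diag}(1,3,4,34)$ and $B=[(10,0,22,42)^\top,e_2]$. Let $X=[x_1,e_2]$ with $x_1=\frac13(1,0,2,2)^\top$. Then SSM started at $X$ never moves, and $X$ is not a local minimizer.*

*Proof.* The point $X$ is critical with $\Lambda=\operatorname{diag}(-29,2)$. So (3) equals $S=\operatorname{span}(e_1,e_2,f)$, where $f=(e_3+e_4)/\sqrt2$.

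Let $X+\Delta$ be feasible and lie in $S$, with $\Delta=[\delta_1,\delta_2]$. Orthogonality of its columns gives $x_1^\top\delta_2=-\delta_1^\top(e_2+\delta_2)$, so $|x_1^\top\delta_2|\le\|\delta_1\|$. By (2),
$$
F(X+\Delta)-F(X)\ge3\|\delta_1\|^2+\delta_2^\top(L-2I+27x_1x_1^\top)\delta_2 .
$$
In the basis $(e_1,f,e_2)$, the last form has the positive definite matrix $\left[\begin{smallmatrix}2&6\sqrt2\\6\sqrt2&41\end{smallmatrix}\right]\oplus[1]$. Hence $X$ is the unique minimizer in $S$.

Now let $w=(2,0,-1,0)^\top/\sqrt5$, which is orthogonal to both columns of $X$. Replacing $e_2$ by $e_2\cos\theta+w\sin\theta$ changes $F$ by $(1-\cos\theta)^2-\frac25\sin^2\theta$. This is negative for small $\theta\neq0$. $\square$

The local-minimizer assertion of Holtz et al. therefore fails for general starting points, and we do not use it.

## 4 Augmented Sequential Subspace Method

In this section we enlarge (3) by directions that remain informative at critical points.

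### 4.1 The algorithm

The shifts $\sigma_1,\sigma_2,\dots$ are arranged in sweeps. The $m$-th sweep is $\ell,\ell/9,\dots,\ell/9^{m-1}$, so the sequence begins
$$
\ell;\quad \ell,\ \ell/9;\quad \ell,\ \ell/9,\ \ell/81;\quad\dots
$$

**Algorithm 1 (Augmented SSM).** Start from any feasible $X_0$, with $R_0=B_\perp$ and $V_0=\{0\}$. For $t=1,2,\dots$:

1. Compute $R_t=(D+\sigma_tI)^{-1}R_{t-1}$.
2. Set $V_t=V_{t-1}+\operatorname{span}(D^{t-1}B_\perp,\,R_t)$.
3. Let $S_t$ be the sum of $V_t$ and the subspace (3).
4. Let $X_t$ minimize $F$ over the feasible matrices lying in $S_t$.

The space $V_t$ is a rational Krylov space (Ruhe, 1984). Geometrically spaced shifts go back to the alternating direction implicit method and to the rational approximation of $|x|$ by Newman (1964).

### 4.2 Analysis

When $k=1$, an approximate solution can be made feasible by rescaling it. When $k>1$, a whole Gram matrix must be controlled. We do this by duality, and then restore feasibility using the eigenvectors.

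**Proposition 3 (Completion).** *Let $U^\top W=0$ and $W^\top W\preceq G$. Then there is a $Y$ such that $X=(UY+W)C^{-1/2}$ is feasible and*
$$F(X)-F_*\le f_+(W)-f_+(W_*).$$

*Proof.* Put $R=C-W^\top W$. Since $R\succeq Y_*^\top Y_*$, the matrix $E=Y_*(R^{1/2})^\dagger$ satisfies $Y_*=ER^{1/2}$ and $\|E\|\le1$. A square contraction is a convex combination of orthogonal matrices. By concavity, some orthogonal $Q$ has $f_-(QR^{1/2})\le f_-(Y_*)$. Take $Y=QR^{1/2}$. $\square$

The next proposition reduces the global error of a subspace to a scalar inequality.

**Proposition 4 (Error of a rational Krylov space).** *Let $p=p_1/p_2$. Here $p_2(\lambda)=\prod_i(\lambda+\sigma_i)$ is a possibly empty product with all $\sigma_i>0$, the polynomial $p_1$ has no negative zeros, and both have degree at most $N$. Let*
$$
V=\operatorname{span}\{\psi(D)\,p_2(D)^{-1}B_\perp:\deg\psi<N\}.
$$
*Suppose that $\eta>0$ satisfies*
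$$
\Big(1+\frac{\lambda+s}{\eta}\Big)p(\lambda)^2\le p(-s)^2 \tag{5}
$$
*for every eigenvalue $\lambda$ of $D$ and every $s>0$ other than the $\sigma_i$. Then some feasible $X$ lying in $\operatorname{span}(U)+V$ has $F(X)\le F_*+\eta\operatorname{tr}C$.*

*Proof.* **Step 1: one column.** Fix $s$ as in (5) and $b\in\operatorname{span}(B_\perp)$. Put $q(y)=y^\top(D+sI)y-2b^\top y$ and $p_s=p/p(-s)$. The numerator of $1-p_s$ has degree at most $N$ and vanishes at $-s$. Therefore
$$
y=(I-p_s(D))(D+sI)^{-1}b\in V .
$$
Inequality (5) says that $p_s(\lambda)^2\le\eta/(\lambda+s+\eta)$. In an eigenbasis of $D$ we obtain, for every $z$,
$$
q(y)=-\sum_i b_i^2\,\frac{1-p_s(\lambda_i)^2}{\lambda_i+s}\le-\sum_i\frac{b_i^2}{\lambda_i+s+\eta}\le q(z)+\eta\|z\|^2. \tag{6}
$$

**Step 2: every multiplier.** We claim that for every $M\succeq0$,
$$
\inf_{W\text{ in }V}\big\{f_+(W)+\langle M,W^\top W\rangle\big\}\le f_+(W_*)+\langle M,G\rangle+\eta\operatorname{tr}G. \tag{7}
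$$
Write $M=\sum_js_jo_jo_j^\top$ with orthonormal $o_j$. The expression in braces is a sum of $k$ quadratics of the form $q$, with data $(s_j,B_\perp o_j)$ and independent variables $Wo_j$.

If each $s_j$ is positive and differs from all the $\sigma_i$, then (7) follows by summing (6) with $z=W_*o_j$. In general, $M+\tau I$ has this property for all small $\tau>0$. Replacing $M$ by $M+\tau I$ can only increase the left side of (7), so the claim follows as $\tau\to0$.

**Step 3: duality.** For $\tau>0$, minimize $f_+(W)$ over $W$ lying in $V$, subject to $W^\top W\preceq G+\tau I$. This is a convex program for which $W=0$ is strictly feasible. By Slater's theorem, its value equals
$$
\inf_{W\text{ in }V}\big\{f_+(W)+\langle M,W^\top W-G-\tau I\rangle\big\}
$$
for some $M\succeq0$. By (7), this is at most $f_+(W_*)+\eta\operatorname{tr}G$.

Let $\tau\to0$. By compactness, there is a $W$ lying in $V$ with $W^\top W\preceq G$ and $f_+(W)\le f_+(W_*)+\eta\operatorname{tr}G$. Apply Proposition 3 and use $G\preceq C$. $\square$

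Since $1+(\lambda+s)/\eta\le(1+\lambda/\eta)(1+s/\eta)$, condition (5) follows from the two inequalities
$$
(1+\lambda/\eta)\,p(\lambda)^2\le1\quad(0\le\lambda\le\ell),\qquad
p(-s)^2\ge1+s/\eta\quad(s>0,\ s\ne\sigma_i). \tag{8}
$$

**Proposition 5 (Effect of $m$ sweeps).** *Let $m\ge1$ and $t\ge m(m+1)/2$. Then (8) holds with $\eta=\ell\,9^{1-m}$ and*
$$
p(\lambda)=(1-\lambda/\ell)^t\,r(\lambda),\qquad r(\lambda)=\prod_{i=1}^t\frac{\sigma_i-\lambda}{\sigma_i+\lambda}.
$$

*Proof.* We first show that $(1+\lambda/\eta)r(\lambda)^2\le1$ on $[0,\ell]$. Every factor of $r$ has modulus at most one there.

If $\lambda=x\eta$ with $x\le1$, the factor with $\sigma_i=\eta$ suffices, because $(1-x)^2/(1+x)\le1$.

Otherwise $\lambda=x\,\ell\,9^{-j-1}$ with $1\le x\le9$ and $0\le j\le m-2$. The factors for the shifts $\ell9^{-j}$ and $\ell9^{-j-1}$ have a product of modulus
$$
\frac{(x-1)(9-x)}{(x+1)(9+x)}=\frac{10-(x+9/x)}{10+(x+9/x)}\le\frac14. \tag{9}
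$$
Both shifts have occurred at least $a=m-1-j\ge1$ times, and $\lambda/\eta\le9^a$. Hence $(1+\lambda/\eta)r(\lambda)^2\le(1+9^a)16^{-a}\le1$. This proves the claim, and with it the first inequality of (8).

For $s\le\ell$, the claim gives $p(-s)^2\ge r(-s)^2=r(s)^{-2}\ge1+s/\eta$. For $s\ge\ell$, we have $r(-s)^2\ge1$, and convexity gives
$$
p(-s)^2\ge(1+s/\ell)^{2t}\ge1+(4^t-1)s/\ell .
$$
Finally, $t\ge2m-1$ implies $4^t-1\ge9^{m-1}=\ell/\eta$. $\square$

Together these propositions give the main result.

**Theorem 6 (Convergence to the global minimum).** *Let $L$ be symmetric, $B$ arbitrary and $C\succ0$. From any feasible $X_0$, the iterates of Algorithm 1 satisfy*
$$
0\le F(X_t)-F_*\le243\,\ell\operatorname{tr}(C)\,e^{-3\sqrt t}\qquad(t\ge1).
$$
*Every limit point is a global minimizer of (1), and its multiplier satisfies $\gamma_j\le d_j$ for $j=1,\dots,k$.*

*Proof.* Write the generators of $V_t$ over the common denominator $p_2(\lambda)=\prod_{i\le t}(\lambda+\sigma_i)$. The blocks $R_1,\dots,R_t$ have numerators of degrees $t-1,\dots,0$. The blocks $B_\perp,\dots,D^{t-1}B_\perp$ have numerators of degrees $t,\dots,2t-1$. So $V_t$ is the space of Proposition 4 with $N=2t$.

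Let $m$ be the largest integer with $m(m+1)/2\le t$. Propositions 4 and 5 give $F(X_t)-F_*\le\ell\,9^{1-m}\operatorname{tr}C$. By maximality $m>\sqrt{2t}-3/2$, so
$$
9^{1-m}\le243\cdot9^{-\sqrt{2t}}\le243\,e^{-3\sqrt t}.
$$
The statements about limit points follow from continuity and Proposition 1. $\square$

The error bound uses only the inclusion $\operatorname{span}(U)+V_t\subseteq S_t$. If the $t$-th subproblem is solved to additive accuracy $\delta_t$, the bound therefore increases by $\delta_t$, and earlier errors do not accumulate.

### 4.3 Two variants

**Remark 7 (Linear rate under a spectral gap).** Suppose that $d_{k+1}-d_k\ge\ell9^{-J}$ with $J\ge1$, and cycle through the shifts $\ell,\dots,\ell9^{-J}$. After $a\ge1$ cycles, (9) gives $p^2\le16^{-a}$ on the spectrum of $D$. For $\eta=\ell/(16^a-1)$, the left side of (5) is then at most $1+s/\ell\le p(-s)^2$. Hence the error after $a(J+1)$ iterations is at most $\ell\operatorname{tr}(C)/(16^a-1)$, for every $B$.

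Global convergence alone does not require growing subspaces. For $M\succ0$, let $W(M)$ solve $DW+WM=B_\perp$. Computing it takes $k$ shifted solves.

**Proposition 8 (Subspaces of dimension $5k$).** *Let $M_1,M_2,\dots$ be dense among the positive definite $k\times k$ matrices. If Algorithm 1 is run with $V_t=\operatorname{span}(W(M_t))$, then $F(X_t)\to F_*$.*

*Proof.* Let $W_\tau$ minimize $f_+(W)+\tau\langle W,W\rangle$ subject to $U^\top W=0$ and $W^\top W\preceq G+\tau I$. By Slater's theorem, $W_\tau=W(M+\tau I)$ for some $M\succeq0$. A limit point $W$ as $\tau\to0$ satisfies $W^\top W\preceq G$ and $f_+(W)\le f_+(W_*)$. Proposition 3 gives a global minimizer $(UY+W)C^{-1/2}$.

Since $W(\cdot)$ is continuous, $W$ is in the closure of $\{W(M_t)\}$. So for suitable $t$, the polar factor of $(UY+W(M_t))C^{-1/2}$ is arbitrarily close to this minimizer, and it lies in $S_t$. The values $F(X_t)$ are nonincreasing, which completes the proof. $\square$

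## 5 Complexity of SSM

In this section we show that the number of operations with $L$ is essentially optimal. A *method* receives $B,C,U,d_1,\dots,d_k$ and $\ell$, and outputs a feasible $X$. It has unlimited computing power, but accesses $L$ only through two kinds of query:

- a *product* returns $Lv$;
- a *solve* returns $(P(L+\sigma I)P)^\dagger v$.

The vector $v$, the real shift $\sigma$ and the orthogonal projector $P$ may be chosen adaptively. The SQP direction of Holtz et al. consists of $k$ such solves.

An iteration of Algorithm 1 makes $O(k)$ queries, as does an iteration of SSM. Accuracy $\varepsilon\ell\operatorname{tr}C$ thus takes $O(k\log^2(1/\varepsilon))$ queries, and the subproblems have dimension of the same order, whatever $n$ is. For fixed $k$ the subproblems have a fixed number of quadratic constraints, so they can be solved to any prescribed precision in polynomial time (Grigoriev and Pasechnik, 2005; Bienstock, 2016). By Shu (2026), exact global optimization in time polynomial in $k$ as well would imply P = NP.

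### 5.1 Products only

Let $\mathcal K_t=\operatorname{span}(B_\perp,DB_\perp,\dots,D^{t-1}B_\perp)$. Run Algorithm 1 without the blocks $R_t$ and $Z_{t-1}$, starting from a matrix in $\operatorname{span}(U)$. By induction $S_t=\operatorname{span}(U)+\mathcal K_t$, and the $t$-th subproblem is formed with $t$ block products. Define
$$
\eta_t=\ell\tan^2\frac{\pi}{4t+2}.
$$
The lower bounds below follow the Chebyshev and resisting-oracle technique of Nemirovski and Yudin (1983).

**Theorem 9 (Exact worst-case error).** *Fix $k$, $C\succ0$, $\ell$ and $t\ge1$.*

*(a) The product-only method satisfies $F(X_t)-F_*\le\eta_t\operatorname{tr}C$.*

*(b) Equality holds on some instance.*

*(c) Consider a deterministic method that multiplies $L$ by $t$ successive blocks of at most $w$ vectors each. If $n\ge(t+4)k+tw$, its error is at least $\eta_{t+1}\operatorname{tr}C$ on some instance.*

*Proof.* (a) Put $\theta=\pi/(4t+2)$ and $\eta=\eta_t$. For $\lambda\in[0,\ell]$, define $\varphi\in[\theta,\pi/2]$ by $\sin^2\varphi=(\lambda+\eta)/(\ell+\eta)$. Then
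$$
p(\lambda)=\sin\theta\,\frac{\sin((2t+1)\varphi)}{\sin\varphi}
$$
is a polynomial of degree $t$ with $p(0)=1$. It has $t$ zeros $z_j\in(0,\ell)$, at $\varphi=2j\theta$, and
$$
(1+\lambda/\eta)\,p(\lambda)^2=\sin^2((2t+1)\varphi)\le1. \tag{10}
$$
Differentiating (10) at $\lambda=0$ gives $1/\eta=-2p'(0)=2\sum_j1/z_j$. Hence $p(-s)^2=\prod_j(1+s/z_j)^2\ge1+s/\eta$. So (8) holds, and Proposition 4 applies with $p_2=1$ and $N=t$.

(b) Let $0=\mu_0<\dots<\mu_t=\ell$ correspond to $\varphi=(2j+1)\theta$. Both $p(\mu_j)$ and $\omega_j=\prod_{i\ne j}(\mu_i-\mu_j)^{-1}$ have sign $(-1)^j$. Put $H=\operatorname{diag}(\mu_j)$. Choose $b$ with $b_j^2$ proportional to $\omega_j/p(\mu_j)$, scaled so that $z=(H+\eta I)^{-1}b$ is a unit vector. Let
$$
q(x)=x^\top Hx-2b^\top x,\qquad K=\operatorname{span}(b,Hb,\dots,H^{t-1}b).
$$

Let $y\in K$ be obtained by applying the polynomial $(1-p(\lambda))/\lambda$ of $H$ to $b$. Since $\sum_j\omega_j\psi(\mu_j)=0$ whenever $\deg\psi<t$, the residual $b-Hy=p(H)b$ is orthogonal to $K$. So $y$ minimizes $q$ on $K$. By (10), the polynomial $(1-p^2)/\lambda$ equals $1/(\mu_j+\eta)$ at each $\mu_j$; at $\mu_0$ this is the identity $-2p'(0)=1/\eta$. Therefore
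$$
\min_Kq=-y^\top(I+p(H))b=-\sum_j\frac{b_j^2}{\mu_j+\eta}=q(z)+\eta. \tag{11}
$$

After an orthogonal change of columns, we may assume that $C$ is diagonal. Let $L$ be the direct sum of a $k\times k$ zero block, spanned by $U$, and $k$ copies of $H$. Let the $j$-th column of $BC^{-1/2}$ be $b$, placed in the $j$-th copy. Placing $z$ in the same way gives $F_*\le q(z)\operatorname{tr}C$. Every $X$ lying in $\operatorname{span}(U)+\mathcal K_t$ has $F(X)\ge\operatorname{tr}(C)\min_Kq$. Now apply (11).

(c) Use the pair $(H,b)$ from (b) with $t+1$ in place of $t$. In its Lanczos basis, $H$ becomes a tridiagonal matrix $J$ of order $t+2$, the vector $b$ becomes $\|b\|e_1$, and $K$ is spanned by the first $t+1$ coordinates. Set
$$
L=\sum_{i,j}J_{ij}E_iE_j^\top,\qquad B=\|b\|E_1C^{1/2},
$$
where $U,E_1,\dots,E_{t+2}\in\mathrm{St}(n,k)$ have mutually orthogonal ranges.

Fix $U$ and $E_1$ in advance. Once the $i$-th block is submitted, choose $E_{i+1}$ orthogonal to all vectors submitted so far. Choose $E_{t+2}$ orthogonal to all submitted vectors and to the output. The bound on $n$ permits these choices. The $i$-th answer depends only on $E_1,\dots,E_{i+1}$, so all answers agree with the final $L$. Since $E_{t+2}^\top X=0$, the argument of (b) gives the bound. $\square$

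### 5.2 Products and solves

For $k=1$ the multiplier solves a monotone scalar equation, and $O(\log\log(1/\varepsilon))$ iterations suffice (Ye, 1992). For $k\ge2$ there can be many competing minimizers at different scales. We first exhibit them for the cubic function
$$
\phi_A(y)=y^\top Ay-(b^\top y)^3,\qquad\|y\|\le1,
$$
and then embed this function in (1). The next two propositions are proved in Appendix A.

**Proposition 10 (A cubic with $N$ independent minimizers).** *Let $N\ge1$ and $\epsilon=e^{-45\sqrt N}$. There are a matrix $\epsilon I\preceq A_0\preceq I$, a vector $b$ with $\|b\|\le1$, and unit vectors $y_1,\dots,y_N\in\mathbb R^N$ such that:*

*(i) $\phi_{A_0}\ge0$ on the unit ball, and $\phi_{A_0}(y_j)=0$ for all $j$;*

*(ii) $\max_j(a^\top y_j)^2\ge\epsilon$ for every unit vector $a$.*

**Proposition 11 (Embedding of the cubic).** *For each $k\ge2$ there are constants $\rho_k,\beta_k>0$ with the following property. Let $b\in\mathbb R^N$ with $\|b\|\le1$, and let $0<\rho\le\rho_k$. To each $0\prec A\preceq I$ one can assign an instance $(L_A,B,I_k)$ of (1), with $n=N+k+1$, such that:*

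*(i) $\|L_A\|\le1$, $\|B\|\le1$ and $d_k=0$, and $B,U,d_1,\dots,d_k$ do not depend on $A$;*

*(ii) $L_A-L_{A'}$ equals $\frac14\rho^{11}(A-A')$ on a fixed set of $N$ coordinates and vanishes elsewhere;*

*(iii) for a number $\alpha$ independent of $A$,*
$$\Big|F_*-\alpha-\tfrac14\rho^{11}\min_{\|y\|\le1}\phi_A(y)\Big|\le\beta_k\rho^{12}.$$

**Theorem 12 (Optimality of the rate).** *For each $k\ge2$ there is a $c_k>0$ with the following property. Every deterministic method that makes at most $T$ products and solves in dimension $n=3T+2k+2$ has error*
$$
F(X)-F_*\ge c_k\,e^{-1900\sqrt T}
$$
*on some instance with $C=I$, $\|L\|\le1$, $\|B\|\le1$ and $\ell=1$.*

*Proof.* Apply Proposition 10 with $N=3T+k+1$, and Proposition 11 with $\rho=\epsilon^2\min\{\rho_k,1/(32\beta_k)\}$. Run the method on $L_0=L_{A_0}$, and record the following vectors:

- for each product, its argument $v$;
- for each solve, with $M_0=P(L_0+\sigma I)P$, the vectors $Px$, $Px'$ and $P\nu$, where $x=M_0^\dagger v$, $x'=M_0^\dagger x$ and $\nu=v-M_0x$;
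- the columns of the output $X$.

At most $3T+k<N$ vectors are recorded. Choose a unit vector $a\in\mathbb R^N$ orthogonal to their restrictions to the $N$ coordinates in Proposition 11(ii). Put $A_1=A_0-\frac\epsilon2aa^\top\succ0$ and $L_1=L_{A_1}$. Then $L_1$ and $L_0$ agree on every recorded vector.

In particular, all products have the same answers for both matrices. For a solve, $M_1=P(L_1+\sigma I)P$ satisfies
$$
v=M_1x+\nu,\qquad M_1\nu=0,\qquad x=M_1x'.
$$
These identities imply $M_1^\dagger v=x$. So the method makes the same queries on $L_1$ and returns the same $X$. Since $L_1X=L_0X$, the objective value of $X$ is also the same.

From the first instance, this value is at least $\alpha-\beta_k\rho^{12}$. Proposition 10 gives $\min\phi_{A_1}\le-\epsilon^2/2$, so the optimum of the second instance is at most $\alpha-\rho^{11}\epsilon^2/8+\beta_k\rho^{12}$. The error on the second instance is therefore at least $\rho^{11}\epsilon^2/16$. This is a multiple, depending only on $k$, of $\epsilon^{24}=e^{-1080\sqrt N}$. Finally, $\sqrt N\le\sqrt{3T}+\sqrt{k+1}$ and $1080\sqrt3<1900$. $\square$

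By Theorems 6 and 12, for every fixed $k\ge2$ the dimension-free deterministic query complexity of solving (1) to accuracy $\varepsilon\ell\operatorname{tr}C$ is $\Theta(\log^2(1/\varepsilon))$.

## 6 Conclusion

We have shown that SSM, augmented by one block product and one block solve per iteration, converges to the global minimum of every instance of (1). No non-degeneracy or gap condition is needed. For fixed $k\ge2$ its rate is optimal up to the constant in the exponent, and the rate of the product-only variant is known exactly.

The analysis assumes exact arithmetic, exact eigenvectors $U$, and global solution of the small subproblems. The lower bounds concern deterministic methods and general symmetric matrices. It remains open to extend them to randomized methods or to graph Laplacians, and to find the best constant in the exponent.

## Appendix A. Additional Proofs

### A.1 Proof of Proposition 10

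On $(0,\infty)$, let $d\mu=\frac{\sqrt3}{2\pi}\lambda^{-1/3}d\lambda$, so that $\int(\lambda+s)^{-1}d\mu=s^{-1/3}$ for $s>0$. Write
$$
\|y\|^2=\int y^2\,d\mu,\qquad \mathcal E(y)=\int\lambda y^2\,d\mu,\qquad \mathcal I(y)=\int y\,d\mu .
$$
Put $h=N^{-1/2}$, $s_j=e^{-jh}$ and $y_j(\lambda)=\sqrt3\,s_j^{2/3}/(\lambda+s_j)$ for $j=1,\dots,N$. The integral identity and its derivative in $s$ give
$$
\|y_j\|=1,\qquad\mathcal E(y_j)=2s_j,\qquad\mathcal I(y_j)=\sqrt3\,s_j^{1/3}.
$$

Let $\mathcal H=\operatorname{span}(y_1,\dots,y_N)$. For $y\in\mathcal H$ with $0<\|y\|\le1$, the Cauchy–Schwarz inequality gives $\mathcal I(y)^2\le s^{-1/3}(\mathcal E(y)+s)$ for every $s>0$. Taking $s=\mathcal E(y)/2$ yields
$$
2\cdot3^{-3/2}\,|\mathcal I(y)|^3\le\mathcal E(y), \tag{12}
$$
with equality at every $y_j$.

We next bound the conditioning of the $y_j$. For $0<a<1$, the function $\kappa_a(u)=e^{au}/(1+e^u)$ has Fourier transform $\pi/\sin(\pi(a-i\omega))$, whose modulus is at least $\pi e^{-\pi|\omega|}$. Plancherel's identity, restricted to $|\omega|\le\pi/h$, gives
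$$
\int_{\mathbb R}\Big(\sum_jc_j\kappa_a(u+jh)\Big)^2du\ge\frac{\pi^2}{h}\,e^{-2\pi^2/h}\,\|c\|^2 .
$$
For $y=\sum_jc_jy_j$, the substitution $\lambda=e^u$ gives
$$
\|y\|^2=\frac{3\sqrt3}{2\pi}\int\Big(\sum_jc_j\kappa_{1/3}(u+jh)\Big)^2du,\qquad
\mathcal E(y)=\frac{3\sqrt3}{2\pi}\int\Big(\sum_jc_j\sqrt{s_j}\,\kappa_{5/6}(u+jh)\Big)^2du .
$$
We have $2\pi^2<20$ and $e^{-\sqrt N}\le s_j\le1$. Using the triangle inequality for the upper bounds, we obtain
$$
e^{-20\sqrt N}\|c\|^2\le\|y\|^2\le N\|c\|^2,\qquad
e^{-21\sqrt N}\|c\|^2\le\mathcal E(y)\le2N\|c\|^2. \tag{13}
$$

Identify $\mathcal H$ isometrically with $\mathbb R^N$, and put $\chi=2Ne^{20\sqrt N}$. Define $A_0$ and $b$ by
$$
y^\top A_0y=\mathcal E(y)/\chi,\qquad b^\top y=(2/\chi)^{1/3}\,3^{-1/2}\,\mathcal I(y).
$$
By (13), $A_0\preceq I$ and $A_0\succeq e^{-41\sqrt N}(2N^2)^{-1}I\succeq\epsilon I$. Inequality (12) reads $|b^\top y|^3\le y^\top A_0y$ on the unit ball. Together with its equality cases, this gives (i) and $\|b\|\le1$.

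By (13) again, the square matrix $[y_1,\dots,y_N]$ has smallest singular value at least $e^{-10\sqrt N}$. Hence $\max_j(a^\top y_j)^2\ge e^{-20\sqrt N}/N\ge\epsilon$ for every unit vector $a$, which is (ii). $\square$

### A.2 Proof of Proposition 11

All implied constants depend only on $k$, and $\rho$ is sufficiently small.

**The instance.** For $x=(z,y)\in\mathbb R\times\mathbb R^N$, put $\zeta=z/\rho$ and $\xi=-\rho\,b^\top y$. Define $H_A\succ0$, $B_0\in\mathbb R^{(N+1)\times2}$ and $h\in\mathbb R^2$ by
$$
x^\top H_Ax=\zeta^2+(\zeta+\xi)^2+\tfrac14\rho^3\,y^\top Ay,\qquad
B_0^\top x=\begin{bmatrix}(2\zeta+\xi)/4\\ \zeta+\xi\end{bmatrix},\qquad
h=\begin{bmatrix}7/8\\-1/4\end{bmatrix}.
$$
Let $R$ be the rotation of $\mathbb R^2$ by a right angle, and let $K=\rho^{-8}$. Set
$$
\widetilde L=\operatorname{diag}(-K,\,0,\,H_A,\,0_{k-2}),\qquad
\widetilde B=\begin{bmatrix}(Rh)^\top&0\\0&0\\B_0&0\\0&KI_{k-2}\end{bmatrix},
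$$
and take $L_A=\widetilde L/K$ and $B=\widetilde B/K$.

Let $f_3,\dots,f_k$ be the last $k-2$ coordinate vectors. The lowest eigenvectors are $U=[e_1,e_2,f_3,\dots,f_k]$. Since $\|H_A\|=O(\rho^{-2})$ and $\|B_0\|=O(\rho^{-1})$, statements (i) and (ii) hold. For (iii), it suffices to show that the optimum for $(\widetilde L,\widetilde B)$ is a constant independent of $A$, plus $\frac14\rho^3\min\phi_A+O(\rho^4)$.

**Step 1: the terms with $K$ act as a penalty.** For feasible $X=[x_1,\dots,x_k]$, the objective equals $F_0(X)+K\,\Pi(X)-(2k-3)K$. Here $F_0$ collects the terms without $K$, and
$$
\Pi(X)=\operatorname{dist}(e_1,\operatorname{span}X)^2+\sum_{j\ge3}\|x_j-f_j\|^2 .
$$

Every feasible $X$ is within $O(\sqrt{\Pi(X)})$ of a feasible point with $\Pi=0$. As the feasible set is bounded, it suffices to check this for small $\Pi$. For $j=3,\dots,k$ in turn, apply the plane rotation that carries the current $j$-th column to $f_j$. Then rotate onto $e_1$ the unit vector nearest to it in the span of the first two columns. Each rotation fixes the columns already placed and moves $X$ by $O(\sqrt\Pi)$.

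On the feasible set, $F_0$ is Lipschitz with constant $O(\rho^{-2})$. Moreover,
$$
K\Pi-O(\rho^{-2})\sqrt\Pi\ge-O(\rho^{-4}/K)=-O(\rho^4).
$$
So the minimum of $F_0+K\Pi$ differs by $O(\rho^4)$ from the minimum of $F_0$ on $\{\Pi=0\}$.

**Step 2: reduction to a ball.** Suppose that $\Pi(X)=0$. Then $x_j=f_j$ for $j\ge3$, and the first row of $[x_1,x_2]$ is $(Rw)^\top$ for a unit vector $w\in\mathbb R^2$. The next $N+2$ rows of $[x_1,x_2]$ have Gram matrix $ww^\top$. They therefore form a matrix $\left[\begin{smallmatrix}x_0\\x\end{smallmatrix}\right]w^\top$ with $x_0^2+\|x\|^2=1$. Conversely, every such choice is feasible. On this set,
$$
F_0=x^\top H_Ax-2w^\top(B_0^\top x+h).
$$

Put $\delta=\zeta-\frac14$, $v=\delta+\xi$ and $u=(\delta+v)/4$. Then $B_0^\top x+h=(1+u,v)^\top$. After minimizing over $w$, it remains to minimize
$$
-\tfrac{15}8+\Gamma(\delta,\xi)+\tfrac14\rho^3\,y^\top Ay\qquad\text{over }\|x\|\le1, \tag{14}
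$$
where
$$
\Gamma(\delta,\xi)=\delta^2+v^2+2(1+u)-2\sqrt{(1+u)^2+v^2}.
$$

**Step 3: the cubic term.** Taylor expansion at the origin gives
$$
\Gamma=\delta^2+uv^2+O(\delta^4+\xi^4)=\delta^2+\tfrac14\xi^3+O(|\delta|^3+|\delta|\xi^2+\xi^4).
$$
Hence $\Gamma(0,\xi)=\frac14\xi^3+O(\xi^4)$. There is also an absolute $\delta_0>0$ such that, for $|\delta|\le\delta_0$ and small $\xi$,
$$
\Gamma(\delta,\xi)\ge\tfrac14\xi^3+\tfrac12\delta^2-O(|\delta|\xi^2+\xi^4)\ge\tfrac14\xi^3-O(\xi^4).
$$

For the remaining $\delta$, note that
$$
\Gamma(\delta,0)=\frac{2\delta^2(1+\delta+\delta^2)}{1+\delta/2+\delta^2+\sqrt{(1+\delta/2)^2+\delta^2}}>0\qquad(\delta\ne0).
$$
Also, $\Gamma\to\infty$ as $|\delta|\to\infty$, uniformly for $|\xi|\le1$. By continuity, $\Gamma$ exceeds a positive constant when $|\delta|\ge\delta_0$ and $\xi$ is small. Thus $\Gamma\ge\frac14\xi^3-O(\xi^4)$ for all $\delta$ and all small $\xi$.

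Since $|\xi|\le\rho$ and $\xi^3=-\rho^3(b^\top y)^3$, the minimum in (14) is at least $-\frac{15}8+\frac14\rho^3\min\phi_A-O(\rho^4)$.

For the reverse inequality, take $z=\rho/4$, so that $\delta=0$. Let $y$ be a minimizer of $\phi_A$ multiplied by $\sqrt{1-\rho^2/16}$. Then $\|x\|\le1$, and the rescaling changes $\phi_A$ by $O(\rho^2)$. This proves (iii). $\square$

## References

- H. Al Daas and N. I. M. Gould. Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems. arXiv:2511.11135, 2025.
- S. Bellavia, D. Palitta, M. Porcelli, and V. Simoncini. Regularized methods via cubic model subspace minimization for nonconvex optimization. arXiv:2306.14290, 2023.
- D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 2016.
- Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. arXiv:1806.09222, 2018.
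- P. Chen, C.-K. Cheng, and C. Holtz. Sequential subspace methods on Stiefel manifold optimization. arXiv:2404.13301, 2024; revised 2026.
- B. Feng and G. Wu. A block Lanczos method for large-scale quadratic minimization problems with orthogonality constraints. *SIAM J. Sci. Comput.*, 2024.
- D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, 2005.
- W. W. Hager. Minimizing a quadratic over a sphere. *SIAM J. Optim.*, 2001.
- W. W. Hager and S. Park. Global convergence of SSM for minimizing a quadratic over a sphere. *Math. Comp.*, 2005.
- C. Holtz, P. Chen, A. Cloninger, C.-K. Cheng, and G. Mishne. Semi-supervised Laplace learning on Stiefel manifolds. arXiv:2308.00142, 2023.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
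- A. Ruhe. Rational Krylov sequence methods for eigenvalue computation. *Linear Algebra Appl.*, 1984.
- K. Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913, 2026.
- T. Tang, Y. Khoo, Z. Lai, and L.-H. Lim. Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748, 2026.
- Y. Ye. A new complexity result on minimization of a quadratic function with a sphere constraint. In *Recent Advances in Global Optimization*, Princeton University Press, 1992.
- X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.
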